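\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newenvironment{cpf}
{\begin{trivlist} \item[] {\em Proof of claim. }}
{$\hfill\diamond$ \end{trivlist}}

\newcommand{\transp}{\mathsf T}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{Linear constraints shorten the well-quasi-ordering\\ of integer packing sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subset of $\N^n$ is an integer packing set if it is closed under decreasing entries. Del Pia, Gijswijt, Linderoth and Zhu proved that inclusion well-quasi-orders these sets, and they applied this to packing polyhedra with $k$ constraints. We give the exact quantitative form of their theorem for packing polyhedra. The finite integer packing sets are known to have maximal order type $\omega^\beta$ with $\beta=\omega^{n-1}$. We show that for the integer points of packing polytopes the exponent drops to $\omega^m$ if $n=2m+1$, and to $\omega^m\cdot 2+1$ if $n=2m+2$. With $k$ constraints and $n\ge 2$, it drops to the finite number $k(\binom n2-1)+n+1$.

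We also prove matching bounds on the length of bad sequences of linear growth, which are primitive recursive for fixed $n$ and $k$. Finally, we treat non-polyhedral sets: for $n,d\ge2$, the largest exponent of a family of finite integer packing sets of VC-dimension at most $d$ is $\binom{n+d-2}{n-1}+1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sequence $x_0,x_1,\ldots$ in a quasi-order $(X,\preceq)$ is \emph{bad} if $x_i\not\preceq x_j$ whenever $i<j$, and $(X,\preceq)$ is a \emph{well-quasi-order} (\emph{wqo}) if all its bad sequences are finite. The strength of such a finiteness statement is measured by an ordinal. If a partial order is a wqo, then its linear extensions are well-orders, and de Jongh and Parikh~\cite{JP} proved that one of them has largest order type. This ordinal is the \emph{maximal order type} $o(X)$.

The basic example is $\N^n$ under the component-wise order, where $\N=\{0,1,2,\ldots\}$. Its maximal order type is $\omega^n$, and for fixed $n$ its bad sequences of linear growth have primitive recursive length~\cite{FFSS}.

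An \emph{integer packing set} in $\R^n$ is a set $Q\subseteq\N^n$ that contains every $y\in\N^n$ lying below one of its points. The main theorem of Del Pia, Gijswijt, Linderoth and Zhu~\cite{DGLZ} states that the integer packing sets in $\R^n$ form a wqo under inclusion. In the language of monomial ideals this is a theorem of Maclagan~\cite{Mac}. The maximal order type was bounded by Aschenbrenner and Pong~\cite{AP} and computed by Altman and Weiermann~\cite{AW}. For the finite integer packing sets it is $\omega^{\omega^{n-1}}$. A better bound must therefore take into account how the sets are described.

In Integer Optimization they are described by linear constraints. A \emph{packing polyhedron with $k$ constraints} is a set $P=\{x\in\R^n_+\mid Ax\le b\}$ with $A\in\R_+^{k\times n}$ and $b\in\R_+^k$. It is a \emph{packing polytope} if it is bounded. Let $\cP_{n,k}$ be the family of sets $P\cap\Z^n$, where $P$ is a packing polytope with $k$ constraints, and let $\cP_{n,\infty}=\bigcup_k\cP_{n,k}$. Our main result is the following.

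\begin{theorem}\label{thm:type}
Let $n\ge2$ and $1\le k\le\infty$. Then $o(\cP_{n,k})=\omega^{\beta(n,k)}$, where
\[
\beta(n,k)=\begin{cases}
k\left(\binom n2-1\right)+n+1&\text{if $k<\infty$,}\\
\omega^m&\text{if $k=\infty$ and $n=2m+1$,}\\
\omega^m\cdot2+1&\text{if $k=\infty$ and $n=2m+2$.}
\end{cases}
\]
\end{theorem}

Thus convexity halves the dimension: packing polytopes in $\R^{2m+1}$ have the same maximal order type as arbitrary finite integer packing sets in $\R^{m+1}$. Bounding the number of constraints makes the exponent finite. For knapsack sets, that is, for $k=1$, it is $\binom{n+1}2$.

The case of $k$ constraints is the one used in~\cite{DGLZ} to prove that the $k$-aggregation closure of Bodur et al.~\cite{BDDMP} is polyhedral for packing problems (see also~\cite{PPP,Zhu}). That application also involves unbounded polyhedra, which contribute only lower order terms. Put $\beta(0,k)=0$, $\beta(1,k)=1$, and $[n]=\{1,\ldots,n\}$.

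\begin{observation}\label{obs:unbounded}
If unbounded polyhedra are allowed in the definition of $\cP_{n,k}$, then the maximal order type becomes
$\omega^{\beta(n,k)}+\omega^{\beta(n-1,k)}\binom n1+\cdots+\omega^{\beta(0,k)}\binom nn$.
\end{observation}

\begin{proof}
Let $J$ be the set of nonzero columns of $A$. Then $P\cap\Z^n$ is the product of a member of $\cP_{|J|,k}$ with a copy of $\N$ for each coordinate outside $J$. So the sets with a given $J$ form a subfamily of maximal order type $\omega^{\beta(|J|,k)}$. The stated ordinal is the natural sum of these types, so it is an upper bound by Lemma~\ref{lem:JP} below. Enlarging a set can only shrink $J$. Hence, listing the subfamilies by non-increasing $|J|$, each in a longest linear extension, gives a linear extension of the stated type.
\end{proof}

Theorem~\ref{thm:type} has a finite counterpart. For a finite nonempty $Q\subseteq\N^n$, let $\|Q\|$ be the largest entry of a point of $Q$. For a family $\cQ$ of such sets, let $L_\cQ(t)$ be the supremum of the lengths of bad sequences $Q_0,Q_1,\ldots$ in $\cQ$ with $\|Q_i\|\le t+i$. We compare $L_\cQ$ with the fast-growing functions $F_\beta$, defined in Section~\ref{sec:prelim}. These are primitive recursive for finite $\beta$, while $F_\omega$ grows like the Ackermann function.

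\begin{theorem}\label{thm:length}
Let $n\ge2$ and $1\le k\le\infty$, with $(n,k)\ne(2,\infty)$. Put $\cQ=\cP_{n,k}$ and $\beta=\beta(n,k)$. There is a constant $c$ such that, for all $t\ge2$,
\[
L_\cQ(t)\le F_\beta(t^c)\qquad\text{and}\qquad F_\beta(t)\le L_\cQ(t^c).
\]
\end{theorem}

Finite exponents are not special to linear constraints. A family $\cQ$ \emph{shatters} a set $X$ if every subset of $X$ is a \emph{trace} $Q\cap X$ with $Q\in\cQ$. The \emph{VC-dimension} of $\cQ$ is the supremum of the sizes of the finite sets it shatters. It is finite, for example, for sets defined by a bounded number of polynomial inequalities of bounded degree.

\begin{theorem}\label{thm:vc}
Let $n,d\ge2$. Every family $\cQ$ of finite integer packing sets in $\R^n$ with VC-dimension at most $d$ satisfies
\[
o(\cQ)\le\omega^{\binom{n+d-2}{n-1}+1},
\]
and some such family attains equality.
\end{theorem}

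The closest earlier results are those of Altman and Weiermann~\cite{AW} and Balasubramanian~\cite{Bal}; see also Pelupessy~\cite{Pel}. They compare with ours as follows.
(i) To our knowledge, the best previous bound on $o(\cP_{n,k})$ is the bound $\omega^{\omega^{n-1}}$ inherited from~\cite{AW}. The value in Theorem~\ref{thm:type} is strictly smaller for every $n\ge2$ and every $k$.
(ii) In~\cite{Bal}, bad sequences of finite integer packing sets are placed at level $\omega^{n-1}$ of the fast-growing hierarchy, which is beyond primitive recursion already in the plane. Theorem~\ref{thm:length} gives a primitive recursive bound for all fixed $n$ and $k<\infty$, and identifies its level.
(iii) Theorem~\ref{thm:vc} makes no geometric assumption. It can be read as an ordinal analogue of the Sauer--Shelah lemma~\cite{Sau,She}.

Section~\ref{sec:prelim} collects the tools from Order Theory. Section~\ref{sec:convex} treats packing polytopes with any number of constraints. Section~\ref{sec:rows} treats $k$ constraints and completes the proofs of Theorems~\ref{thm:type} and~\ref{thm:length}. Section~\ref{sec:vc} proves Theorem~\ref{thm:vc} and derives a bound for families that contain infinite sets.

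\section{Preliminaries in Order Theory}
\label{sec:prelim}

Families of sets are always ordered by inclusion. Constants and polynomials may depend on $n$ and $k$. For $S\subseteq[n]$, we write $\N^S$ for the set of points of $\N^n$ that vanish outside $S$, and $x_S$ for the point obtained from $x$ by setting the entries outside $S$ to zero. The unit vectors are $e_1,\ldots,e_n$. By the Gordan--Dickson lemma, every subset of $\N^n$ has finitely many minimal elements.

The \emph{natural sum} $\oplus$ of ordinals adds their Cantor normal forms coefficient by coefficient. For $r\in\N$ we identify $\omega^r$ with $\N^r$ in the lexicographic order. A \emph{reflection} from an ordinal $\alpha$ to a family $\cQ$ is a map $\phi:\alpha\to\cQ$ such that $\phi(\gamma)\subseteq\phi(\gamma')$ implies $\gamma\le\gamma'$. We use the following standard facts.

\begin{lemma}[see \cite{JP}]\label{lem:JP}
Let $\cQ$ and $\cQ'$ be well-quasi-ordered by inclusion. Then $o(\cQ)\ge\alpha$ if and only if there is a reflection from $\alpha$ to $\cQ$. Moreover, $o(\cQ\cup\cQ')\le o(\cQ)\oplus o(\cQ')$.
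\end{lemma}

The \emph{norm} of an ordinal $\alpha<\omega^{\omega^\omega}$ with Cantor normal form $\omega^{\alpha_1}c_1+\cdots+\omega^{\alpha_s}c_s$ is $|\alpha|=\max_i\max\{c_i,|\alpha_i|\}$, with $|0|=0$. We define the fast-growing functions through this norm, in the manner of~\cite{BCW}. For $0<\alpha<\omega^\omega$, let
\[
F_0(x)=x+1,\qquad F_\alpha(x)=\max\{F_\delta^{x+1}(x)\mid\delta<\alpha,\ |\delta|\le x\},
\]
where superscripts denote iteration. Each $F_\alpha$ is increasing, $F_\alpha(x)>x$, and $F_2(x)=2^{x+1}(x+1)-1$. By definition,
\begin{equation}\label{eq:F}
F_\delta^s(x)\le F_\alpha(x)\qquad\text{if }\delta<\alpha,\ |\delta|\le x\text{ and }s\le x+1.
\end{equation}

For the rest of this section, $\cQ$ is a family of finite nonempty subsets of $\N^n$, and $3\le\beta<\omega^\omega$. The next two lemmas adapt standard techniques for controlled bad sequences~\cite{BCW,FFSS,SS}.

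A reflection $\phi:\omega^\beta\to\cQ$ is \emph{efficient} if there is an integer $c\ge1$ such that $\|\phi(\lambda+u)\|\le(|\lambda|+2)^c+2u$ on its domain. Here and below, the notation $\lambda+u$ means that $\lambda$ is zero or a limit ordinal and that $u\in\N$.

\begin{lemma}\label{lem:lower}
If there is an efficient reflection $\phi:\omega^\beta\to\cQ$, then $F_\beta(t)\le L_\cQ(t^{c'})$ for some constant $c'$ and all $t\ge2$.
\end{lemma}

\begin{proof}
A \emph{run} from time $s$ to time $s'$ is a sequence of ordinals $\gamma_s>\cdots>\gamma_{s'-1}$, where $\gamma_i=\lambda_i+u_i$ satisfies $(|\lambda_i|+2)^c\le i/2$ and $u_i\le i/4$. Applying $\phi$ to a run below $\omega^\beta$ shows that $L_\cQ(s)\ge s'-s$. Let $\psi(x)=2((4c+1)(x+1))^c$. We show by induction on $\delta\ge2$ that, for $x\ge2$ and $s\ge\psi(x)$, there is a run below $\omega^\delta$ from $s$ to some $s'\ge\psi(F_\delta(x))$.

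Let $\delta=2$. For $j=4c(x+1)-1,\ldots,0$ in turn, list the ordinals $\omega j+\lfloor i/4\rfloor,\ldots,\omega j$, where $i$ is the time at which this block starts. This is a run. Each block multiplies the time by at least $5/4$, so $s'\ge2^{c(x+1)}\psi(x)=\psi(F_2(x))$.

Let $\delta>2$. Then $F_\delta(x)=F_\varepsilon^{x+1}(x)$ for some $\varepsilon$ with $2\le\varepsilon<\delta$ and $|\varepsilon|\le x$. Take $x+1$ consecutive runs below $\omega^\varepsilon$, given by induction for $x,F_\varepsilon(x),\ldots,F_\varepsilon^x(x)$. Add to their terms the leading summands $\omega^\varepsilon j$ for $j=x,\ldots,0$, respectively. These summands have norm at most $x$, and $(x+2)^c\le s/2$. So the result is a run, as required.

Taking $\delta=\beta$ gives $L_\cQ(\psi(t))\ge\psi(F_\beta(t))-\psi(t)\ge2(F_\beta(t)-t)\ge F_\beta(t)$.
\end{proof}

A \emph{decomposition of $\cQ$ of weight $\beta$} consists of finite sets $\Sigma_0\subseteq\Sigma_1\subseteq\cdots$ of \emph{states}. Each state $\sigma$ has a subfamily $\cQ_\sigma\subseteq\cQ$ and a \emph{weight} $w(\sigma)<\omega^\omega$. There is a \emph{root} $\sigma_0\in\Sigma_0$ with $\cQ_{\sigma_0}=\cQ$ and $w(\sigma_0)=\beta$, and the following condition holds.
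\begin{itemize}
\item[(D)] If $\sigma\in\Sigma_M$ and $Q,Q'\in\cQ_\sigma$ satisfy $\|Q\|\le M$ and $Q\not\subseteq Q'$, then $Q'\in\cQ_\tau$ for some $\tau\in\Sigma_M$ with $w(\tau)<w(\sigma)$.
\end{itemize}
The decomposition is \emph{efficient} if there is a polynomial $p(M)=(M+2)^c$ such that, for all $M$:
\begin{itemize}
\item $|w(\sigma)|\le p(M)$ for every $\sigma\in\Sigma_M$;
\item for $\sigma=\sigma_0$, the state $\tau$ in (D) can be taken from a list of at most $p(M)$ states that depends only on $M$;
\item $|\Sigma_M|\le E(M)$, where $E=p$ if $\beta$ is finite and $E=2^p$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:upper}
If $\cQ$ has a decomposition of weight $\beta$, then $\cQ$ is a wqo and $o(\cQ)\le\omega^\beta$. If the decomposition is efficient, then $L_\cQ(t)\le F_\beta(t^{c'})$ for some constant $c'$ and all $t\ge2$.
\end{lemma}

\begin{proof}
Let $Q_0,Q_1,\ldots$ be bad, and let $M_0\le M_1\le\cdots$ satisfy $\|Q_i\|\le M_i$. Put $A_0=\{\sigma_0\}$. Given $A_i$, choose by a fixed rule a state $\sigma\in A_i$ with $Q_i\in\cQ_\sigma$. Obtain $A_{i+1}$ by replacing $\sigma$ with the states of smaller weight in $\Sigma_{M_i}$. By (D), every member of $\cQ$ that contains none of $Q_0,\ldots,Q_{i-1}$ belongs to $\cQ_\sigma$ for some $\sigma\in A_i$, so the choice is always possible. The ordinals $\bigoplus_{\sigma\in A_i}\omega^{w(\sigma)}$ start at $\omega^\beta$ and strictly decrease. Hence $\cQ$ is a wqo.

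With $M_i=\max_{j\le i}\|Q_j\|$, this assigns to each finite bad sequence an ordinal that decreases under extension. A strictly decreasing sequence in a linear extension of $\cQ$ is bad. By transfinite induction, if it ends at position $\xi$, then its ordinal is at least $\xi$. So $\xi<\omega^\beta$ for every position $\xi$, and $o(\cQ)\le\omega^\beta$.

Now let the decomposition be efficient, let the sequence have length $\ell\ge1$, and let $M_i=t+i$. In the first step we use only the short list of states. Call $\gamma_x>\cdots>\gamma_{y-1}$ a \emph{descent} from $x\ge2$ to $y$ if $|\gamma_s|\le E(s)$ for all $s$. The sets $A_1,\ldots,A_\ell$ give a descent from $t$ to $t+\ell$. Its first term is below $\omega^\eta(p(t)+1)$ for some $\eta<\beta$ with $|\eta|\le p(t)$.

A descent below $\omega^\varepsilon m$ splits, according to the coefficient of $\omega^\varepsilon$, into at most $m$ consecutive pieces. Deleting that term turns each piece into a descent below $\omega^\varepsilon$. In particular, a descent from $x$ below $\omega^\delta$, where $\delta>0$, splits into at most $E(x)+1$ descents below $\omega^\varepsilon$, for some $\varepsilon<\delta$ with $|\varepsilon|\le E(x)$.

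Suppose that $\beta$ is finite. A descent below $\omega$ has $y\le x+p(x)+1\le x^{c_1}$. So a descent below $\omega^2$ has $y\le x^{c_1^{p(x)+1}}\le F_2^{c_2}(x)$, for suitable constants $c_1,c_2$. If $r\ge2$ and descents below $\omega^r$ satisfy $y\le F_r^{c_r}(x)$, then by \eqref{eq:F} descents below $\omega^{r+1}$ satisfy
\[
y\le F_r^{c_r(p(x)+1)}(x)\le F_{r+1}\big(c_r(p(x)+1)+r\big)\le F_{r+1}^{c_{r+1}}(x)
\]
for a suitable $c_{r+1}$. For $r+1=\beta$, the second inequality gives the desired bound.

Suppose that $\beta$ is infinite, and let $G=2^p+2$. We show that descents below $\omega^\delta$ satisfy $G(y)\le F_{2+\delta}(G(x))$. For $\delta=0$ this follows from $y\le x+1$ and $p(x+1)\le p(x)^2\le G(x)$. For $\delta>0$, splitting and induction give $G(y)\le F_{2+\varepsilon}^{E(x)+1}(G(x))\le F_{2+\delta}(G(x))$. Since $2+\eta<\beta$, we conclude that
\[
t+\ell\le F_{2+\eta}^{p(t)+1}(G(t))\le F_{2+\eta}^{p(t)+2}(p(t)+2)\le F_\beta(p(t)+2).\qedhere
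\]
\end{proof}

\section{Convexity halves the dimension}
\label{sec:convex}

In this section we construct a reflection and a decomposition for $\cP_{n,\infty}$, where $n\ge2$. The reflection uses two coordinates to produce a polygon with many vertices, and places an independent polytope above each vertex.

\begin{lemma}\label{lem:convex-lower}
There is an efficient reflection from $\omega^{\beta(n,\infty)}$ to $\cP_{n,\infty}$.
\end{lemma}

\begin{proof}
A nonempty polytope in $\R^n_+$ is a packing polytope exactly when it is closed under decreasing entries within $\R^n_+$~\cite{DGLZ}. By convexity, it suffices to check closure under setting an entry to zero. Hence integral packing polytopes are closed under products, Minkowski sums, and convex hulls of finite unions. Inclusion of integral polytopes is equivalent to inclusion of their sets of integer points, so we construct the polytopes.

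We first define reflections $\phi_m$ from $\omega^{\omega^m}$ to integral packing polytopes in $\R^{2m+1}$, such that all entries in $\phi_m(\lambda+u)$ are at most $\max\{|\lambda|^2,u\}$. Let $\phi_0(u)=[0,u]$. For $m\ge1$ put $\theta=\omega^{\omega^{m-1}}$, and write $\gamma<\omega^{\omega^m}$ as $\theta^h\gamma_h+\cdots+\theta\gamma_1+\gamma_0$, with all $\gamma_j<\theta$ and $h$ minimal. Define
\[
\phi_m(\gamma)=\conv\bigcup_{j=0}^h\ [0,j]\times[0,h^2-j^2]\times\phi_{m-1}(\gamma_j).
\]
On the $l$-th set of this union, the maximum of $2jx_1+x_2$ is $h^2+j^2-(l-j)^2$. Hence the fiber of $\phi_m(\gamma)$ above $(j,h^2-j^2)$ is exactly $\phi_{m-1}(\gamma_j)$.

Suppose that $\phi_m(\gamma)\subseteq\phi_m(\gamma')$. The first coordinate shows that $h\le h'$. If $h<h'$, then $\gamma<\gamma'$. If $h=h'$, the fibers show that $\gamma_j\le\gamma'_j$ for all $j$, so $\gamma\le\gamma'$. If $\gamma=\lambda+u$, then $\gamma_0=\lambda_0+u$, and $h,|\lambda_0|,|\gamma_1|,\ldots,|\gamma_h|$ are at most $|\lambda|$. This gives the bound on the entries and settles odd $n$.

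For $n=2m+2$ put $\theta=\omega^{\omega^m}$. Every $\gamma<\omega^{\omega^m\cdot2+1}$ can be written as $\theta^2h+\theta\gamma_1+\gamma_0$, with $h\in\N$ and $\gamma_0,\gamma_1<\theta$. We map it to
\[
\conv\Big(\big([0,h+1]\times\phi_m(\gamma_1)\big)\cup\big(\{0\}\times(\phi_m(\gamma_1)+\phi_m(\gamma_0))\big)\Big).
\]
An inclusion between two such polytopes gives $h\le h'$. If $h=h'$, the faces $x_1=h+1$ give $\gamma_1\le\gamma_1'$. If also $\gamma_1=\gamma_1'$, we compare the support functions of the faces $x_1=0$ and obtain $\phi_m(\gamma_0)\subseteq\phi_m(\gamma_0')$. Thus the map is a reflection. For $\gamma=\lambda+u$ all entries are at most $2|\lambda|^2+u+1$, so it is efficient.
\end{proof}

The decomposition rests on a converse fact: above the relative interior of a face, all fibers have the same size up to a bounded factor.

\begin{lemma}\label{lem:convex-upper}
The family $\cP_{n,\infty}$ has a decomposition of weight $\beta(n,\infty)$, which is efficient if $n\ge3$.
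\end{lemma}

\begin{proof}
A \emph{cell} is a triple $(S,C,K)$, where $S\subseteq[n]$, the set $C\subseteq\N^S$ is finite and nonempty, and $K$ is a positive integer. Its \emph{region} is $\{x\in\N^n\mid x_S\in C\}$. A set $Q$ \emph{respects} the cell if $C\subseteq Q$ and
\begin{equation}\label{eq:balance}
z+Kue_l\in Q\ \Longrightarrow\ y+ue_l\in Q\qquad\text{for all }y,z\in C,\ l\notin S,\ u\in\N.
\end{equation}
Put $f=2$ if $S=\emptyset$, and $f=(2|C|)^{n+1}$ otherwise. The weight of the cell is
\[
0\ \text{ if }S=[n],\qquad\omega^m\ \text{ if }n-|S|=2m+1,\qquad\omega^mf+1\ \text{ if }n-|S|=2m+2.
\]
If $S\neq[n]$, this exceeds the natural sum of the weights of any $f$ or fewer cells whose first component has $|S|+1$ elements.

A state $\sigma$ is a finite set of cells with disjoint regions, and $w(\sigma)$ is the natural sum of their weights. The family $\cQ_\sigma$ consists of the members of $\cP_{n,\infty}$ that respect these cells and lie in the union of their regions. The root is $\{(\emptyset,\{0\},1)\}$, and its weight is $\beta(n,\infty)$. Given $M$, let $B_0=M+2$ and $B_{s+1}=(nB_s^2)^c$, for a constant $c$ chosen below. A state belongs to $\Sigma_M$ if, in each of its cells, $K$ and all entries of $C$ are at most $B_{|S|}$.

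To verify (D), take $x\in Q\setminus Q'$, and let $(S,C,K)$ be the cell of $\sigma$ whose region contains $x$. The point $x$ is a convex combination of $x_S\in Q'$ and the points $x_S+nMe_i$ with $i\notin S$. Since $Q'=\conv(Q')\cap\Z^n$, there is an $i\notin S$ with $x_S+nMe_i\notin Q'$. By \eqref{eq:balance}, we have $z+KnMe_i\notin Q'$ for every $z\in C$. Hence all entries of
\[
C'=\{z+ue_i\mid z\in C,\ u\in\N\}\cap Q'
\]
are at most $B=nB_{|S|}^2$. Put $S'=S\cup\{i\}$. Every point $v\in Q'$ in the region of the cell has $v_{S'}\in C'$.

\begin{claim}\label{cl:parts}
If $c$ is large enough, then $C'$ has a partition into at most $f$ parts $C''$ such that $Q'$ respects each cell $(S',C'',B^c)$.
\end{claim}

\begin{cpf}
Suppose that $S=\emptyset$, so that $C'=\{0,e_i,\ldots,he_i\}$ with $h\le B$. The part $\{he_i\}$ trivially satisfies \eqref{eq:balance}. If $h\ge1$, the other points form a second part. Indeed, if $z+B^cue_l\in Q'$, then $hue_l\in Q'$. Together with $he_i\in Q'$, convexity gives $(h-1)e_i+ue_l\in Q'$, which proves \eqref{eq:balance}.

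Suppose that $S\ne\emptyset$. The set $C'$ lies on $|C|$ lines, so $\conv(C')$ has at most $2|C|$ vertices. Each nonempty face is determined by at most $n+1$ vertices that span its affine hull, so there are at most $f$ nonempty faces. We partition $C'$ according to their relative interiors.

By Cramer's rule, $\conv(C')$ is defined by inequalities with integer data bounded by a polynomial in $B$. Let $y,z$ be in the same part. Each of these inequalities is either tight at both points or has slack at least $1$ at $y$. So for $K'=B^c$ with $c$ large, the point $v=y+(y-z)/(K'-1)$ lies in $\conv(C')\subseteq\conv(Q')$. Now \eqref{eq:balance} follows from
\[
y+ue_l=\tfrac1{K'}(z+K'ue_l)+\big(1-\tfrac1{K'}\big)v.
\]
\end{cpf}

Replacing $(S,C,K)$ by the cells of Claim~\ref{cl:parts} gives a state $\tau\in\Sigma_M$ of smaller weight with $Q'\in\cQ_\tau$. This proves (D).

Let $n\ge3$, so that $\beta(n,\infty)$ is infinite. The regions of a state in $\Sigma_M$ are disjoint and meet $[0,B_n]^n$, and $B_n$ is polynomial in $M$. So the state has polynomially many cells, and its weight has polynomial norm. Each cell is described by polynomially many bits, which bounds $|\Sigma_M|$. For the root, $\tau$ is determined by $M$, $i$ and $h$. Hence the decomposition is efficient.
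\end{proof}

\section{Packing polytopes with $k$ constraints}
\label{sec:rows}

In this section $n\ge2$ and $k$ is finite. Note that $\beta(2,k)=3$ and $\beta(n+1,k)=\beta(n,k)+kn+1$. The reflection follows this recursion. When a coordinate is added, each of the $k$ hyperplanes can be tilted in $n$ independent ways, and there is one further parameter common to all of them.

\begin{lemma}\label{lem:rows-lower}
There is an efficient reflection from $\omega^{\beta(n,k)}$ to $\cP_{n,k}$.
\end{lemma}

\begin{proof}
A \emph{configuration} in $\R^m$ consists of functions $s_j(x)=1-(a^j)^\transp x$, $j\in[k]$, with positive rational vectors $a^j$, and of \emph{marked points} $y^j_l\in\N^m$, $j\in[k]$, $l\in[m]$. For each $j$ we require that $y_1^j,\ldots,y^j_m$ are linearly independent, that $y^j_1$ has even entries, and that
\[
s_j(y^j_l)=0,\qquad s_{j'}(y^j_l)>0\qquad\text{for all }l\in[m],\ j'\ne j.
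\]
Let $Y$ be the set of marked points and let $Q=\{x\in\N^m\mid s_j(x)\ge0\ \forall j\in[k]\}$. Then $Y\subseteq Q\in\cP_{m,k}$. We construct configurations indexed by tuples $\gamma$ of non-negative integers such that
\begin{equation}\label{eq:marked}
Y(\gamma)\subseteq Q(\gamma')\ \Longrightarrow\ \gamma\le\gamma'\text{ lexicographically}.
\end{equation}
All numerators and denominators in a configuration will be bounded by a polynomial in the largest entry of $\gamma$.

For $m=2$ and $\gamma=(u_1,u_2,u_3)$, put $h=4k+2u_1$, $T=2u_2+u_3+1$, and $g(v)=2u_2+T(h^2-v^2)$. The marked points are $p_i=(h-2i,g(h-2i))$ for $0\le i<2k$, and $s_j$ vanishes on $p_{2j-2}$ and $p_{2j-1}$. All entries are even, and $g$ is decreasing and strictly concave on $[0,h]$, so this is a configuration. At $x_1=h+1$, the line $s_1=0$ has height $2u_2-T(2h-2)<0$. So $h$ is the maximum of $x_1$ on $Q$. Thus an inclusion as in \eqref{eq:marked} gives $u_1\le u_1'$. In case of equality, $p_0$ gives $u_2\le u_2'$. In case of equality again, $p_1$ gives $u_3\le u_3'$.

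To pass from $\R^m$ to $\R^{m+1}$, we append to $\gamma$ first $km$ entries $u^j_l$ and then one entry $u$. Let $\mu_j$ be the linear function on $\R^m$ with $\mu_j(y^j_l)=2u^j_l$ for all $l$, and let $g_j=Ts_j+\mu_j$ for a parameter $T$. Let $T_0$ be the least positive even integer such that, for all $T\ge T_0$:
\begin{itemize}
\item[(a)] every variable has a negative coefficient in every $g_j$;
\item[(b)] $g_{j'}(y^j_l)>2u^j_l$ for all $l$ and all $j'\ne j$;
\item[(c)] at every minimal point of $\N^m\setminus Q(\gamma)$, some $g_j$ is negative.
\end{itemize}
The number $T_0$ exists, does not depend on $u$, and is polynomially bounded. Set $T=T_0+2u$. The new functions are $(g_j(x)-x_{m+1})/T$. The marked points of the $j$-th function are $(y^j_l,2u^j_l)$ for $l\in[m]$, followed by the midpoint $z^j$ of $(y^j_1,2u^j_1)$ and $(0,T)$. These points are integral and linearly independent. All new functions vanish at $(0,T)$, so (a) and (b) show that we have a configuration. By (a) and (c), the new set $Q$ projects into $Q(\gamma)$.

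Consider an inclusion as in \eqref{eq:marked} between two new configurations. Projecting gives $\gamma\le\gamma'$. If $\gamma=\gamma'$, the points $(y^j_l,2u^j_l)$ give $u^j_l\le(u^j_l)'$ for all $j,l$. If these are all equalities, then $z^1$ gives $u\le u'$. So \eqref{eq:marked} is preserved. Moreover, the new set satisfies $\|Q\|\le\max\{\|Q(\gamma)\|,T_0+2u\}$.

For $n\ge3$ this yields an efficient reflection on tuples of length $\beta(n,k)$. For $n=2$ we may assume $k=1$, as $\cP_{2,1}\subseteq\cP_{2,k}$. We then apply the same step to the configurations in $\R^1$ with the single marked point $2u_1+2$.
\end{proof}

For the decomposition we record, for each constraint and each variable, a subspace on which the slack is small compared with the coefficient of that variable. A failure of inclusion either enlarges one of these subspaces or bounds a variable.

\begin{lemma}\label{lem:rows-upper}
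The family $\cP_{n,k}$ has an efficient decomposition of weight $\beta(n,k)$.
\end{lemma}

\begin{proof}
Put $r=\beta(n,k)$. For each $Q\in\cP_{n,k}$ we fix a description $Q=\{x\in\N^n\mid(a^j)^\transp x\le1\ \forall j\in[k]\}$ in which all $a^j_i$ are positive. To obtain one, increase the right-hand sides slightly, increase the coefficients by a much smaller amount, and rescale. This does not change $Q$, because $Q$ is finite and its complement has finitely many minimal points. For $v=(v_0,v_1,\ldots,v_n)\in\R^{n+1}$ let $s_j(v)=v_0-\sum_{i=1}^na^j_iv_i$. For $y\in\N^n$ let $\hat y=(1,y)$.

The root has weight $r$. Any other state $\sigma$ consists of:
\begin{itemize}
\item a nonempty set $I\subseteq[n]$ and an integer $B\ge2$;
\item for each $i\notin I$ and $j\in[k]$, a set $V_{ij}$ of at most $n$ linearly independent vectors in $\{0,\ldots,B\}^{n+1}$;
\item a set $T\subseteq\{0,\ldots,H^n\}^n$, where $H=n\cdot n!\,B^n$.
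\end{itemize}
The family $\cQ_\sigma$ consists of the sets $Q\in\cP_{n,k}$ that satisfy, with their fixed descriptions,
\[
Be_i\notin Q\ \ (i\in I),\qquad|s_j(v)|\le Ba^j_i\ \ (v\in V_{ij}),\qquad Q\cap[0,H^n]^n=T.
\]
We only keep states with $\cQ_\sigma\ne\emptyset$.

A state is \emph{early} if $I$ has a single element $q$. In this case the maximum $h$ of $x_q$ on $T$ is also its maximum on every $Q\in\cQ_\sigma$. For early states we additionally require that all $V_{ij}$ lie in the $n$-dimensional space $W=\{v\mid v_q=hv_0\}$, and that for each $i$ at most one $j$ has $|V_{ij}|=n$.

For $i\notin I$ let $w_i=1+\sum_{j}(n-|V_{ij}|)$. The weight of $\sigma$ is $\sum_{i\notin I}w_i$, reduced by $k-1$ if $\sigma$ is early. In an early state every $w_i$ is at least $k$, so weights are non-negative. Given $M$, let $B_1=nM+2$ and $B_{s+1}=(B_s+M)^c$, for a large constant $c$. The set $\Sigma_M$ consists of the root and the states with $w(\sigma)<r$ and $B\le B_{r-w(\sigma)}$.

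We verify (D). Take $x\in Q\setminus Q'$. From now on, $a^j$ and $s_j$ refer to $Q'$ unless stated otherwise.

Suppose that $\sigma$ is the root. By convexity, $nMe_q\notin Q'$ for some $q$. Take $I=\{q\}$ and $B=B_1$, and let $T$ be the trace of $Q'$. For each $j$, list $[n]\setminus\{q\}$ by non-decreasing $a^j_i$. Let $V_{ij}$ consist of the vectors $(0,e_l)$ for which $l$ is $i$ or precedes $i$ in this list. For each $j$, these sets have sizes $1,\ldots,n-1$. We obtain an early state whose family contains $Q'$, and its weight is $(n-1)+k\binom n2-(k-1)=r-1$.

Now suppose that $\sigma$ is not the root. Call a pair $(y,i)\in\N^n\times[n]$ \emph{blocked} if $i\in I$, or if $\hat y$ lies in the span of $V_{ij}$ for some $j$.

\begin{claim}\label{cl:ray}
There are an unblocked pair $(y,i)$ with $y\in T$ and an index $j$ such that $0\le s_j(\hat y)\le nMa^j_i$.
\end{claim}

\begin{cpf}
We first show that if $(y,i)$ is blocked, the entries of $y$ are at most $X\ge1$, and $y+ue_i\in Q$, then $u\le HX$. This is clear for $i\in I$. Otherwise, by Cramer's rule, $\hat y$ is a linear combination of some $V_{ij}$ with coefficients of absolute value at most $n!B^{n-1}X$. In the description of $Q$, this gives $ua^j_i\le s_j(\hat y)\le HXa^j_i$.

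Start with $S=\emptyset$. While $(x_S,i)$ is blocked for some $i\notin S$, add such an $i$ to $S$. Since $x_S+x_ie_i\in Q$, the entries of $x_S$ remain at most $H^{|S|}$. So the final point $y=x_S$ belongs to $T\subseteq Q'$. In particular $y\neq x$, and $S\ne[n]$. Let $j$ be a constraint of $Q'$ violated by $x$, and choose $i\notin S$ with $a^j_i$ maximal. Then $0\le s_j(\hat y)<\sum_{l\notin S}a^j_lx_l\le nMa^j_i$.
\end{cpf}

Take $y,i,j$ as in Claim~\ref{cl:ray}. To define $\tau$, we replace $B$ by $B'=(B+M)^c$, replace $T$ by the corresponding trace of $Q'$, and make one of the following changes. In each case, $B'$ is large enough if $c$ is.

\emph{Case 1: $\sigma$ is early and $y_q<h$.} Choose $l\ne q$ with $a^j_l$ maximal. Since $ha^j_q\le1$ and $i\neq q$, we have
\[
1/B\le1/h\le1-y_qa^j_q=s_j(\hat y)+\sum_{l'\ne q}a^j_{l'}y_{l'}\le n(M+H^n)a^j_l.
\]
Hence $B'e_l\notin Q'$, and we add $l$ to $I$. The new state is not early, and the weight drops by $w_l-(k-1)\ge1$.

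Outside Case 1, if $\sigma$ is early, then $\hat y\in W$. In that situation no $V_{ij'}$ has $n$ elements, since it would span $W$ and block $(y,i)$.

\emph{Case 2: Case 1 does not apply and $|V_{ij}|=n$.} Then $\sigma$ is not early, and $V_{ij}\cup\{\hat y\}$ is a basis of $\R^{n+1}$. Expanding $\hat0$ in this basis by Cramer's rule gives
\[
1=s_j(\hat0)\le(n+1)!\,H^{n^2}(B+nM)\,a^j_i.
\]
Hence $B'e_i\notin Q'$, and we add $i$ to $I$. The weight drops by $w_i\ge1$.

\emph{Case 3: Case 1 does not apply and $|V_{ij}|<n$.} We add $\hat y$ to $V_{ij}$, and the weight drops by one. If $\sigma$ is early, the remark after Case 1 shows that the requirements on early states still hold.

In all cases $\tau\in\Sigma_M$ and $Q'\in\cQ_\tau$, which proves (D).

For states in $\Sigma_M$, the number $B$ is polynomially bounded in $M$. So there are polynomially many choices for $I$, $B$ and the sets $V_{ij}$. By the Sauer--Shelah lemma~\cite{Sau,She}, halfspaces have at most $(N+1)^{n+1}$ traces on $N$ points of $\R^n$. Since $T$ is cut out of a grid of polynomial size by $k$ halfspaces, there are polynomially many choices for $T$ as well. Thus the decomposition is efficient.
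\end{proof}

We can now prove our first two theorems.

\begin{proof}[Proof of Theorems~\ref{thm:type} and~\ref{thm:length}]
The upper bounds follow from Lemma~\ref{lem:upper}, applied to the decompositions of Lemmas~\ref{lem:convex-upper} and~\ref{lem:rows-upper}. The lower bounds follow from Lemmas~\ref{lem:JP} and~\ref{lem:lower}, applied to the reflections of Lemmas~\ref{lem:convex-lower} and~\ref{lem:rows-lower}.
\end{proof}

\section{Beyond polyhedral sets}
\label{sec:vc}

In this section we prove Theorem~\ref{thm:vc}. Fix a non-principal ultrafilter $\mathcal U$ on $\N$. A property holds for \emph{almost all} $a\in\N$ if it holds on a member of $\mathcal U$. Recursively, it holds for almost all $(u_1,\ldots,u_m)$ if, for almost all $u_1$, it holds for almost all $(u_2,\ldots,u_m)$. This defines an ultrafilter on $\N^m$. In particular, a function $\N^m\to\N$ either is constant almost everywhere, or exceeds any given bound almost everywhere.

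A \emph{flat} of dimension $|J|$ is a set $y+\N^J$, where $J\subseteq[n]$ and $y\in\N^{[n]\setminus J}$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:vc}]
Let $r=\binom{n+d-2}{n-1}+1$, and suppose that $o(\cQ)>\omega^r$. By Lemma~\ref{lem:JP} there is a reflection from $\omega^r+1$ to $\cQ$. It gives a reflection $u\mapsto Q_u$ on $\N^r$, together with a finite set $Q^*$ that is contained in no $Q_u$. For shorter tuples $v$, define recursively the integer packing sets
\[
Q_v=\{x\in\N^n\mid x\in Q_{(v,a)}\text{ for almost all }a\}.
\]
For every finite $X\subseteq\N^n$ we have
\begin{equation}\label{eq:limit}
Q_{(v,a)}\cap X=Q_v\cap X\qquad\text{for almost all }a.
\end{equation}
So $v$ has an extension $u\in\N^r$ with $Q_u\cap X=Q_v\cap X$. Taking $X=Q^*$ shows that the set of the empty tuple is not $\N^n$. Applying \eqref{eq:limit} to the minimal points of $\N^n\setminus Q_v$ gives $Q_{(v,a)}\subseteq Q_v$ for almost all $a$. Write $Q^l(u)=Q_{(u_1,\ldots,u_l)}$.

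\begin{claim}\label{cl:strict}
For almost all $u\in\N^r$ we have $Q^0(u)\supsetneq Q^1(u)\supsetneq\cdots\supsetneq Q^r(u)$.
\end{claim}

\begin{cpf}
Otherwise, for some $l$ we have $Q^l(u)=Q^{l-1}(u)$ almost everywhere. Then there are $v\in\N^{l-1}$, integers $a<a'$, and an extension $u'\in\N^r$ of $(v,a')$ with $Q_{u'}\subseteq Q_v=Q_{(v,a)}$. As $Q_{u'}$ is finite, some extension $u\in\N^r$ of $(v,a)$ satisfies $Q_{u'}\subseteq Q_u$. This is impossible, since $u<u'$.
\end{cpf}

We say that step $l$ \emph{removes} a flat along $u$ if the flat is contained in $Q^{l-1}(u)$ but not in $Q^l(u)$. The largest dimension of a flat removed at step $l$ equals a constant $m_l\le n-1$ for almost all $u$. By \eqref{eq:limit} and Claim~\ref{cl:strict}, the set $Q^{r-1}(u)$ is infinite for almost all $u$, and so it contains a coordinate axis. Since $Q^r(u)$ is finite, there is an axis $f_r$ that step $r$ removes along almost all $u$.

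Fix $t\in\{0,\ldots,r-1\}$. Choose $v\in\N^t$ such that all the above statements hold for almost all extensions $u$ of $v$. An index $l$ with $t<l<r$ is a \emph{record after $t$} if $m_{l'}\le m_l$ whenever $t<l'<l$.

\begin{claim}\label{cl:flat}
For each record $l$ after $t$, there is a flat $f_l$ of dimension $m_l$ that step $l$ removes along almost all extensions of $v$.
\end{claim}

\begin{cpf}
For almost all extensions $u$, choose a flat $y(u)+\N^J$ of dimension $m_l$ that is removed at step $l$. We may assume that $J$ does not depend on $u$. Let $J'$ be the set of $i\notin J$ for which $y_i(u)$ is not constant almost everywhere. We must show that $J'=\emptyset$.

Freeing the coordinates in $J'$ gives a flat $f$ of dimension $m_l+|J'|$ that contains almost all of the chosen flats. Every point of $f$ lies below a point of one of them, so $f\subseteq Q_v$. On the other hand, $f\not\subseteq Q^l(u)$ for almost all extensions $u$. So $f$ is removed at some step $l'$ with $t<l'\le l$. Hence $m_l+|J'|\le m_{l'}\le m_l$.
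\end{cpf}

Every $l\in[r-1]$ is a record after $l-1$. By \eqref{eq:limit}, the corresponding flat in Claim~\ref{cl:flat} is not a single point. Hence $m_l\in[n-1]$.

\begin{claim}\label{cl:records}
There are at most $d-1$ records after $t$.
\end{claim}

\begin{cpf}
Let $R$ consist of $r$ and the records after $t$. We show that $\cQ$ shatters $|R|$ points. Call a tuple extending $v$ \emph{good} if, along almost all of its extensions in $\N^r$, each step $l\in R$ removes $f_l$. Then $v$ is good, and almost all one-step extensions of a good tuple of length less than $r$ are good.

We maintain a set $X$ and finitely many good tuples $z$ of equal length whose sets $Q_z$ shatter $X$. We start with $X=\emptyset$ and the tuple $v$, and process $l\in R$ in increasing order. By \eqref{eq:limit}, we can extend the tuples to good tuples $z$ of length $l-1$ without changing their traces on $X$. For each $z$, choose a good $(z,a)$ with the same trace. None of the sets $Q_{(z,a)}$ contains $f_l$. Since a flat is closed under component-wise maxima, some $x\in f_l$ lies in none of them. But $x\in Q_z$ for each $z$. So there is also a good $(z,a')$ with the same trace on $X$ and with $x\in Q_{(z,a')}$. The sets of the tuples $(z,a)$ and $(z,a')$ shatter $X\cup\{x\}$. After processing $l=r$, all these sets belong to $\cQ$.
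\end{cpf}

Let $D_t$ be the multiset of the values $m_l$ over the records $l$ after $t$. We obtain $D_{t+1}$ from $D_t$ by deleting one copy of $m_{t+1}$ and possibly adding smaller values. So the vectors of multiplicities, read from the largest value down, decrease lexicographically. Therefore $D_0,\ldots,D_{r-1}$ are $r$ distinct multisets on $[n-1]$, each of size at most $d-1$ by Claim~\ref{cl:records}. There are only $\binom{n+d-2}{n-1}=r-1$ such multisets, a contradiction.
\end{proof}

Next we construct a family that attains the bound.

\begin{proof}[Proof of sharpness in Theorem~\ref{thm:vc}]
Let $K=d-1$. For $n\ge1$ and $D\in[K]$ let $\rho(n,D)=\binom{n+D-1}D$. Then $\rho(1,D)=1$, and $\rho(n,D)=1+\sum_{b=1}^D\rho(n-1,b)$ for $n\ge2$.

Given a strictly increasing sequence $h$ of $\rho(n,D)$ positive multiples of $K$, we define $Q_{n,D}(h)\subseteq\N^n$. Let $Q_{1,D}(h)=\{0,\ldots,h_1\}$. For $n\ge2$, write $h=(h_1,h^1,\ldots,h^D)$, where the block $h^b$ has length $\rho(n-1,b)$. The slice of $Q_{n,D}(h)$ with first coordinate $x_1$ is
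\[
\N^{n-1}\text{ if }x_1<h_1,\qquad Q_{n-1,b}(h^b)\text{ if }x_1=h_1+D-b,\ b\in[D],\qquad\emptyset\text{ if }x_1\ge h_1+D.
\]
For every $n$, this set contains $h_1e_1$ and all points with $x_1<h_1$, and it has no point with $x_1\ge h_1+D$. Applied in dimension $n-1$, this shows that the slices are nested. So $Q_{n,D}(h)$ is an integer packing set.

If $h>h'$ lexicographically, then $Q_{n,D}(h)\setminus Q_{n,D}(h')$ has a point with entries at most $\max h+K$. Indeed, if $h_1>h_1'$ we take $h_1e_1$, and otherwise we use induction on the first block in which $h$ and $h'$ differ.

Call a set $\mathcal H$ of such sequences \emph{coded} if any two members that agree in some position also agree in all earlier positions.

\begin{claim}\label{cl:coded}
Let $\mathcal H$ be coded and let $X\subseteq\N^n$ be finite. If every nonempty proper subset of $X$ is the trace of some $Q_{n,D}(h)$ with $h\in\mathcal H$, then $|X|\le D$.
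\end{claim}

\begin{cpf}
We use induction on $n$. For $n=1$ the sets are nested, so $|X|\le1$. Let $n\ge2$ and $|X|\ge2$. In any dimension, if $x<x'$ lexicographically and $Q_{n,D}(h)$ contains $x'$ but not $x$, then
\begin{equation}\label{eq:window}
h_1\le x_1\le x_1'<h_1+D.
\end{equation}
In particular, $x$ determines $h_1$. Apply this to the first and last points of $X$. We obtain a multiple $a$ of $K$ such that all first coordinates in $X$ lie in $[a,a+D)$. If $h_1\ne a$, the trace on $X$ is $\emptyset$ or $X$. So we may assume that $h_1=a$ throughout $\mathcal H$.

Let $X_b=\{x\in X\mid x_1=a+D-b\}$ for $b\in[D]$. We are done if all $|X_b|\le1$. Otherwise, let $b$ be the largest index with $|X_b|\ge2$. The blocks $h^b$ form a coded set, so $|X_b|\le b$ by induction. Take $x<x'$ in $X_b$. By \eqref{eq:window} in dimension $n-1$, all $h$ whose set contains $x'$ but not $x$ agree in the first entry of $h^b$. Hence they agree in $h^1,\ldots,h^{b-1}$, and they give the same trace on $Z=X_1\cup\cdots\cup X_{b-1}$. Since both $\{x'\}$ and $\{x'\}\cup Z$ are traces on $X$, we get $Z=\emptyset$. Thus $|X|\le b+(D-b)=D$.
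\end{cpf}

Let $\rho=\rho(n,K)=\binom{n+d-2}{n-1}$, and let $\pi_i$ be the $i$-th prime. For $u\in\N^\rho$ put $h_l(u)=K\prod_{i\le l}\pi_i^{u_i+1}$. The sequences $h(u)$ form a coded set, and $u\mapsto h(u)$ is strictly increasing in the lexicographic order. For $s\in\N$ define
\[
\phi(u,s)=Q_{n,K}(h(u))\cap[0,h_\rho(u)+K+s]^n.
\]
If $u>u'$, then $\phi(u,s)\not\subseteq\phi(u',s')$, by the point found above. If $s>s'$, then $\phi(u,s)\not\subseteq\phi(u,s')$, because $Q_{n,K}(h(u))$ contains $\{0\}\times\N^{n-1}$. So $\phi$ is a reflection from $\omega^{\rho+1}$.

Suppose that the image of $\phi$ shatters a nonempty finite set $X$, and choose $x\in X$ whose largest entry is maximal. If $x\in\phi(u,s)$, then the box in the definition of $\phi(u,s)$ contains $X$. So the sets $Q_{n,K}(h(u))$ shatter $X\setminus\{x\}$, and Claim~\ref{cl:coded} gives $|X|\le K+1=d$. Hence the image of $\phi$ is the desired family.
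\end{proof}

Finally, the exponent stays finite when infinite sets are allowed.

\begin{corollary}
Every family $\cQ$ of integer packing sets in $\R^n$ with finite VC-dimension satisfies $o(\cQ)<\omega^\omega$.
\end{corollary}

\begin{proof}
Let $d\ge1$ bound the VC-dimension. For $Q\in\cQ$, let $M_Q$ bound the entries of the minimal points of $\N^n\setminus Q$. For $J\subseteq[n]$ put
\[
Q^J=\{y\in\N^J\cap[0,M_Q]^n\mid y+\N^{[n]\setminus J}\subseteq Q\}.
\]
If $x\in Q$ and $J=\{i\mid x_i<M_Q\}$, then $x_J\in Q^J$. So $Q=\bigcup_J(Q^J+\N^{[n]\setminus J})$. Reserve $n+1$ separate coordinates for each $J$, place $Q^J\times\{0,1\}$ in these coordinates, and let $\tilde Q$ be the union of these sets and the origin. Then $\tilde Q$ is a finite integer packing set, and $\tilde Q\subseteq\tilde Q'$ implies $Q\subseteq Q'$. By Lemma~\ref{lem:JP}, $o(\cQ)$ is at most the maximal order type of the family of all $\tilde Q$.

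Suppose that finitely many sets $\tilde Q$ shatter $s\ge1$ points. Membership of each point is a condition of the form $y\in Q^J$. Choose a point for which the largest entry of $y$ is maximal, and keep only the sets that contain it. For these sets, each remaining condition reads $y+\N^{[n]\setminus J}\subseteq Q$. As only finitely many $Q$ are involved, this is equivalent to $y+u\sum_{i\notin J}e_i\in Q$ for one large $u$. So $\cQ$ shatters $s-1$ points, and $s\le d+1$. The result now follows from Theorem~\ref{thm:vc} in dimension $(n+1)2^n$.
\end{proof}

\end{document}
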